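# Inexact range-space Krylov solvers in a shifted metric: residual bounds and convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper has two aims. Both concern range-space GMRES for $(\gamma I+K^TL)s=K^Td$ when the matrix-vector products have relative errors at most $\tau$ and all other operations are exact.

The first is to sharpen the residual bounds of Gratton, Toint and Tshimanga. For $K$ of full row rank and $\tau\kappa(K)<1/6$, their factor $\sqrt{2(k+1)}$ on the recurred residual at iteration $k$ is reduced to $O(1+\tau\kappa(K)\sqrt k)$, and this order is attained. Their forward-error bound, stated with no restriction on $\kappa(K)$, is shown to fail when $\tau\kappa(K)=2$.

The second is to remove $\kappa(K)$ by shifting the inner product, which requires no further product or stored vector. For forward errors with $\tau\sqrt{k+1}\le1/50$, and for any $K\neq0$, the factor becomes $5/4$. The recurred residual norms then also lie within a factor $5/4$ of those of exact GMRES on a system perturbed by $O(\tau\sqrt k)$. If the system is nonsingular and $\tau\sqrt k$ is small enough relative to its conditioning, a priori bounds follow for both forward and backward errors, and restarting gives a limiting residual that involves neither $k$ nor $\kappa(K)$.

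**Keywords:** range-space methods, GMRES, inexact matrix products, backward stability, data assimilation.

## 1 Introduction and motivation

Data assimilation, like many regularized inverse problems, estimates a very large number $n$ of unknowns from a much smaller number $m$ of measurements. Once linearized and preconditioned, it requires the solution of

$$As=b,\qquad A=\gamma I_n+K^TL,\tag{1.1}$$

where $K$ and $L$ are real $m\times n$ matrices. Two resources are scarce: memory for vectors of length $n$, and accurate products with $K$, $K^T$ and $L$. Range-space methods save the first by keeping the Krylov basis in $\mathbb R^m$ (Gratton and Tshimanga, 2009). Inexact Krylov methods save the second (Simoncini and Szyld, 2003, van den Eshof and Sleijpen, 2004).

Gratton, Toint and Tshimanga (2009), abbreviated GTT below, combined the two ideas. Numbered statements of GTT refer to their report, and we make no claim about the wording of its journal version. Suppose that $b=K^Td$ and that every product has relative tolerance $\tau$. At iteration $k$, let $r_k$ be the true residual, and let $y_k$ and $q_k$ be the solution and residual of the projected least-squares problem. With $G=\max[\|K\|,\|L\|]$, their Theorem 3.4 gives

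$$\|r_k\|\le\sqrt{2(k+1)}\,\big[\|q_k\|+\tau\kappa(K)(|\gamma|+4G^2)\|y_k\|\big]\tag{1.2}$$

for errors relative to the operators (the backward-error model), provided $\tau\kappa(K)<1/6$. Their Theorem 3.6 asserts that

$$\|r_k\|\le\sqrt{2(k+1)}\,\big[\|q_k\|+\tau(|\gamma|+4G\|K\|)\|y_k\|\big]\tag{1.3}$$

for errors relative to the results of the products (the forward-error model), provided only that $\tau<1/6$.

These bounds leave three difficulties. The factor $\sqrt{2(k+1)}$ remains even when the products are exact. Nothing guarantees that $q_k$ becomes small or that $y_k$ stays bounded. Finally, (1.3) is false without a restriction on $\tau\kappa(K)$, as Example 4.1 shows for a symmetric system of condition number at most two. This last point matters because nearly redundant observations make $K$ ill-conditioned even when $A$ is not.

We address all three by analyzing a family of methods that depends on a shift $\mu\ge0$, the method of GTT being the case $\mu=0$. Operations other than the products are assumed exact.

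- For $\mu=0$, $K$ of full row rank and $\tau\kappa(K)<1/6$, Theorem 3.3 implies (1.2) and (1.3). It also replaces the factor on $\|q_k\|$ by $O(1+\tau\kappa(K)\sqrt k)$, an order that is attained.

- For forward errors with $\tau\sqrt{k+1}\le1/50$, a suitable shift gives, for every $K\ne0$,
$$\|r_k\|\le\tfrac54\big[\|q_k\|+\tau\|A\|\,\|y_k\|+2\tau\|K\|\,\|L\|\,\|y_k\|_1\big].\tag{1.4}$$
In addition, $\|q_k\|$ is within a factor $5/4$ of the residual norm of exact GMRES on a nearby system (Corollary 3.6).

- For nonsingular $A$, and $\tau\sqrt k$ small enough relative to the conditioning of (1.1), we obtain a priori bounds in both models. In the backward-error model, $\kappa(K)$ is replaced by its minimum with four times a condition number of (1.1) (Corollary 3.7). This factor is optimal, up to a constant, for methods that recover $s$ by a single product with $K^T$.

- Under conditions of the same kind, a conjugate-gradient-type rate holds when $L=K$ and $\gamma>0$ (Corollary 3.8). Restarting brings the limiting residual down to $6\tau\|K\|\|L\|\|A^{-1}b\|$ in both models (Corollary 3.9).

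In a range-space method, inexact products also corrupt the inner products, so the full-space theory does not apply directly. The closest result that we know is Theorem 1 of Gratton, Simon, Titley-Peloquin and Toint (2019) on GMRES with inexact inner products. It preserves the exact convergence, within a factor $\sqrt3$, until the relative recurred residual reaches $6k\varepsilon$, provided the inner-product errors at step $j$ are at most a suitable multiple of $\varepsilon\|b\|/\|q_{j-1}\|$. There, the errors limit the guaranteed accuracy. In our setting they need not, because each inexact product is stored and reused. Related work includes the rounding-error analysis of Gram-Schmidt with stored products by Imakura and Yamamoto (2017), and the inexact Golub-Kahan methods of Gazzola and Sabaté Landman (2021) and Bu and Chung (2024), which keep long basis vectors.

Several ingredients are borrowed. The triangular structure in Lemma 3.1 is that of the generalized Hessenberg process (Wilkinson, 1965). Absorbing product errors into the matrix is standard (Simoncini and Szyld, 2003, Giraud, Gratton and Langou, 2007), and so is comparing residuals through the conditioning of the basis (Freund and Nachtigal, 1991). The dangers of a semidefinite inner product were analyzed by Stewart (2009). Lin, Xie, Grimes and Bai (2019) regularize such an inner product by a low-rank term, and Fukaya et al. (2020) shift a Gram matrix to stabilize Cholesky QR. What we add is the estimate of Lemma 3.2, the interpretation of the shift as a perturbation of (1.1) no larger in order than that caused by the products, and the resulting upper and lower bounds.

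Section 2 presents the shifted method and Section 3 analyzes it. Section 4 gives examples that delimit the results, and Section 5 concludes.

## 2 Range-space Krylov methods in a shifted metric

Throughout, $\|\cdot\|$ is the Euclidean norm, $m<n$, $K\ne0$ and $d\neq0$. Appending zero columns to $K$ and $L$ changes neither the iteration below nor the extreme singular values of $A$, which already has the eigenvalue $\gamma$. We may therefore assume that $n\ge3(m+1)$. If $n$ is smaller, the perturbed systems constructed below belong to the enlarged space.

Set $\hat A=\gamma I_m+LK^T$. Since $AK^T=K^T\hat A$, any solution of $\hat A\hat s=d$ gives the solution $s=K^T\hat s$ of (1.1) with $b=K^Td$. GTT apply GMRES to this small system, measuring vectors by $\|K^Tx\|$. We use instead

$$\langle x,x'\rangle_\mu=x^TMx',\qquad M=KK^T+\mu^2I_m,\tag{2.1}$$

with $\mu\ge0$, and $\mu>0$ if $K$ is rank deficient. The associated vector and operator norms are written $\|\cdot\|_\mu$.

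Let $\sigma_m\ge0$ be the smallest of the $m$ singular values of $K$, and define

$$\kappa_\mu=\frac{\|K\|}{\sqrt{\sigma_m^2+\mu^2}},\qquad N_\mu=\sqrt{\|K\|^2+\mu^2}.$$

Thus $\kappa_\mu\le\min[\kappa(K),\|K\|/\mu]$, where $\kappa(K)=\|K\|/\sigma_m$ may be infinite. For all $x\in\mathbb R^m$,

$$\|K^Tx\|\le\|x\|_\mu\le N_\mu\|x\|,\qquad \|K\|\,\|x\|\le\kappa_\mu\|x\|_\mu.\tag{2.2}$$

> **Algorithm 2.1: range-space GMRES with shift $\mu$**
>
> For $\hat w\ne0$, *normalizing $\hat w$ with index $i$* means computing
> $$p=K^T\hat w,\quad \hat z=Kp+\mu^2\hat w,\quad \beta_i=\sqrt{\hat z^T\hat w},\quad(\hat v_i,p_i,\hat z_i)=(\hat w,p,\hat z)/\beta_i.$$
>
> 1. Normalize $d$ with index 1.
> 2. For $k=1,2,\ldots$,
>    - (a) $\hat w=Lp_k$;
>    - (b) for $i=1,\ldots,k$, set $H_{i,k}=\hat z_i^T\hat w$ and $\hat w\leftarrow\hat w-H_{i,k}\hat v_i$;
>    - (c) $H_{k,k}\leftarrow H_{k,k}+\gamma$;
>    - (d) if $\hat w=0$, set $\beta_{k+1}=0$ and $\hat v_{k+1}=0$; otherwise normalize $\hat w$ with index $k+1$;
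>    - (e) set $H_{k+1,k}=\beta_{k+1}$, choose $y_k$ minimizing $\|Hy-\beta_1e_1\|$, and set $q_k=Hy_k-\beta_1e_1$;
>    - (f) stop if $\|q_k\|$ is small enough or $\beta_{k+1}=0$.
> 3. Return $s_k=K^T\hat s_k$, where $\hat s_k=\hat V_ky_k$ and $\hat V_k=[\hat v_1,\ldots,\hat v_k]$.

Here $H$ is $(k+1)\times k$ and upper Hessenberg. For $\mu=0$ this is Algorithm RSGMR0 of GTT. The only change is the term $\mu^2\hat w$, which costs $2m$ operations per iteration. The system being solved is unchanged, but the norm being minimized is not, so true residuals need no longer decrease monotonically even with exact products.

The shift has a simple meaning in $\mathbb R^n$. As $n\ge3m$, there is an $n\times m$ matrix $Z$ with $Z^TZ=I_m$ and $KZ=LZ=0$. Put $J=K^T+\mu Z$. Then $J^TJ=M$ and $LJ=LK^T$, whence

$$\|Jx\|=\|x\|_\mu,\qquad J\hat A=(A+\mu ZL)J,\qquad Jd=b+\mu Zd.\tag{2.3}$$

With exact products, Algorithm 2.1 is therefore isometric to GMRES on a system whose matrix is within $\mu\|L\|$ of $A$. The matrix $Z$ is used only in the analysis.

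A right-hand side $b\ne0$ that is not given as $K^Td$ can be handled by bordering, as in GTT. For $\mu>0$ we scale the border as follows:

$$\bar K=\begin{bmatrix}K\\ \mu b^T/\|b\|\end{bmatrix},\qquad\bar L=\begin{bmatrix}L\\0\end{bmatrix},\qquad\bar d=\frac{\|b\|}{\mu}e_{m+1}.\tag{2.4}$$

Then $\bar K^T\bar L=K^TL$ and $\bar K^T\bar d=b$. Operations with the added rows are exact. We use (2.4) only in Corollary 3.9.

## 3 Stability and convergence with inexact products

Let the products now be inexact, so that

$$p_i=K^T\hat v_i+f_i,\qquad\hat z_i=Kp_i+g_i+\mu^2\hat v_i,\qquad s_k=K^T\hat s_k+f_*,\tag{3.1}$$

and Step 2(a) returns $Lp_i+h_i$ at iteration $i$. The *forward-error model* requires

$$\|f_i\|\le\tau_{K^T,i}\|K^T\hat v_i\|,\quad\|g_i\|\le\tau_{K,i}\|Kp_i\|,\quad\|h_i\|\le\tau_{L,i}\|Lp_i\|,\quad\|f_*\|\le\tau_*\|K^T\hat s_k\|.$$

The *backward-error model* replaces each norm of a product on the right by the product of the norms. The errors are otherwise arbitrary. These conditions are homogeneous, so they may be read before or after division by $\beta_i$.

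By (2.2), both models imply

$$\begin{aligned}\|f_i\|&\le\chi\tau_{K^T,i}\|\hat v_i\|_\mu,&\qquad\|g_i\|&\le\tau_{K,i}\|K\|\|p_i\|,\\ \|f_*\|&\le\chi\tau_*\|\hat s_k\|_\mu,&\|h_i\|&\le\tau_{L,i}\|L\|\|p_i\|,\end{aligned}\tag{3.2}$$

with $\chi=1$ in the forward-error model and any $\chi\ge\kappa_\mu$ in the backward-error model. We assume (3.2) from now on, and use nothing else about the errors. Define

$$\delta_i=(1+\chi\tau_{K^T,i})(1+\kappa_\mu\tau_{K,i})-1,\qquad\rho_i=(1+\chi\tau_{K^T,i})(1+\tau_{L,i})-1.\tag{3.3}$$

The first quantity measures the error in the metric and the second the error in the operator. At iteration $k$ we also write

$$\delta=\max_{i\le k+1}\delta_i,\qquad\nu=(1-\delta)^{-1/2},\qquad\theta=\Big(\sum_{i=1}^{k+1}\delta_i^2\Big)^{1/2}.$$

Our first lemma shows that one orthogonality relation survives the errors exactly.

**Lemma 3.1** *Suppose that $\delta<1$. Then every normalization up to index $k+1$ is well defined, with $\beta_i>0$. For each nonzero $\hat v_i$ and all $x\in\mathbb R^m$,*

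$$|\hat z_i^Tx-\langle\hat v_i,x\rangle_\mu|\le\delta_i\|\hat v_i\|_\mu\|x\|_\mu,\qquad(1+\delta_i)^{-1/2}\le\|\hat v_i\|_\mu\le(1-\delta_i)^{-1/2},\tag{3.4}$$

$$\hat z_i^T\hat v_i=1,\qquad\hat z_i^T\hat v_j=0\quad(j>i).\tag{3.5}$$

*In particular, at most $m$ nonzero basis vectors can be generated. Moreover,*

$$\hat A\hat V_k+\hat E_k=\hat V_{k+1}H,\qquad\|\hat E_ke_i\|\le\nu\rho_i\|L\|.\tag{3.6}$$

**Proof.** From (2.2) and (3.2), $\|p_i\|\le(1+\chi\tau_{K^T,i})\|\hat v_i\|_\mu$. By (3.1),

$$\hat z_i^Tx-\langle\hat v_i,x\rangle_\mu=f_i^TK^Tx+g_i^Tx.$$

The modulus of the right-hand side is at most

$$\big[\chi\tau_{K^T,i}+\kappa_\mu\tau_{K,i}(1+\chi\tau_{K^T,i})\big]\|\hat v_i\|_\mu\|x\|_\mu,$$

which proves the first part of (3.4). The same computation before division by $\beta_i$, with $x=\hat w$, gives $\hat z^T\hat w\ge(1-\delta_i)\|\hat w\|_\mu^2>0$. The normalization is thus well defined and yields $\hat z_i^T\hat v_i=1$. Taking $x=\hat v_i$ gives the second part of (3.4).

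We prove the rest of (3.5) by induction on $j$. When $\hat v_j$ is formed, pass $i$ of Step 2(b) makes $\hat z_i^T\hat w$ zero, because $\hat z_i^T\hat v_i=1$. Later passes subtract multiples of $\hat v_l$ with $i<l<j$, and these vectors are orthogonal to $\hat z_i$ by the induction hypothesis. Hence $\hat z_i^T\hat v_j=0$. The matrix with entries $\hat z_i^T\hat v_j$ is therefore unit lower triangular, so the nonzero $\hat v_i$ are linearly independent.

Finally, Step 2 gives the identity in (3.6) with $\hat E_ke_i=Lf_i+h_i$. By (3.2), this vector has norm at most $\rho_i\|L\|\|\hat v_i\|_\mu$. □

Relation (3.5) allows us to control the conditioning of the basis without reference to $H$ or to the size of the residual.

**Lemma 3.2** *Suppose that $\delta<1$. Let $c\in\mathbb R^\ell$ with $\ell\le k+1$, and set $a_i=|c_i|\|\hat v_i\|_\mu$ and $\omega_i=2\delta_i/(1+\sqrt{1-\delta_i^2})$. Then*

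$$\|a\|-\sum_{i<\ell}\omega_ia_i\le\|\hat V_\ell c\|_\mu\le\|a\|+\sum_{i<\ell}\delta_ia_i.\tag{3.7}$$

*Consequently $\|\hat V_\ell c\|_\mu\le\nu(1+\theta)\|c\|$. If $\theta\le1/8$ and $\hat v_\ell\ne0$, then*

$$\tfrac45\|c\|\le\|\hat V_\ell c\|_\mu\le\tfrac54\|c\|.\tag{3.8}$$

**Proof.** Let $x_i=\sum_{j\ge i}c_j\hat v_j$ and $X_i=\|x_i\|_\mu$. For $i<\ell$, let $Y_i=(a_i^2+X_{i+1}^2)^{1/2}$. By (3.5), $\hat z_i^Tx_{i+1}=0$, and so (3.4) gives

$$|X_i^2-Y_i^2|=2|c_i|\,|\langle\hat v_i,x_{i+1}\rangle_\mu|\le2\delta_ia_iX_{i+1}.\tag{3.9}$$

As $X_{i+1}\le Y_i$, it follows that $X_i\le Y_i+\delta_ia_i$. It also follows that

$$X_i^2\ge(a_i-\delta_iX_{i+1})^2+(1-\delta_i^2)X_{i+1}^2,$$

whence $X_i+Y_i\ge(1+\sqrt{1-\delta_i^2})X_{i+1}$. Dividing (3.9) by $X_i+Y_i$ now gives $X_i\ge Y_i-\omega_ia_i$. This inequality is trivial when $X_{i+1}=0$.

Put $S_i=(\sum_{j\ge i}a_j^2)^{1/2}$. The function $t\mapsto(a_i^2+t^2)^{1/2}$ is nondecreasing and 1-Lipschitz for $t\ge0$. It maps $X_{i+1}$ to $Y_i$ and $S_{i+1}$ to $S_i$. Hence $Y_i-S_i$ lies between $0$ and $X_{i+1}-S_{i+1}$. Backward induction from $X_\ell=S_\ell$ proves (3.7).

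The next claim follows from (3.4) and the Cauchy-Schwarz inequality. If $\theta\le1/8$, then $\omega_i\le1.01\,\delta_i$, and (3.8) holds because

$$\frac{9/8}{\sqrt{7/8}}<\frac54\qquad\text{and}\qquad\frac{1-1.01/8}{\sqrt{9/8}}>\frac45.\qquad\square$$

We can now bound the true residual $r_k=As_k-b$.

**Theorem 3.3** *Suppose that (3.2) holds and that $\delta<1$. Then*

$$\|r_k\|\le\nu(1+\theta)\big[\|q_k\|+\chi\tau_*\|A\|\|y_k\|\big]+\nu\|K\|\|L\|\sum_{i=1}^k\rho_i\,|[y_k]_i|.\tag{3.10}$$

**Proof.** Let $\hat r_k=\hat V_{k+1}q_k$. From (3.6) and $d=\beta_1\hat v_1$,

$$\hat r_k=\hat A\hat s_k+\hat E_ky_k-d.\tag{3.11}$$

Using $AK^T=K^T\hat A$ and (3.1), we obtain

$$r_k=K^T\hat r_k-K^T\hat E_ky_k+Af_*.\tag{3.12}$$

Bound the first term by (2.2) and Lemma 3.2, the second by (3.6), and the third by (3.2) and Lemma 3.2. □

The proof does not use the optimality of $y_k$, so (3.10) also covers the FOM variant.

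To compare with GTT, let all tolerances be at most $\tau<1/6$, with $\tau\kappa_\mu\le1/6$. Take $\chi=1$ or $\chi=\max[1,\kappa_\mu]$ according to the model. Then $\delta\le13/36$, and therefore

$$\nu(1+\theta)\le1.26+0.46\sqrt{k+1}\le\sqrt{2(k+1)},\qquad\nu\rho_i\le3\chi\tau.$$

Thus (3.10) implies

$$\|r_k\|\le\sqrt{2(k+1)}\,\big[\|q_k\|+\chi\tau(|\gamma|+4\|K\|\|L\|)\|y_k\|\big].$$

For $\mu=0$, this gives (1.2) and (1.3) when $\tau\kappa(K)<1/6$, while the actual factor $\nu(1+\theta)$ is $1+O(\tau\kappa(K)\sqrt k)$. For $\mu=6\tau\|K\|>0$, it shows that the shifted method satisfies (1.3) for every $K\ne0$ and every $\tau<1/6$.

GTT define $\kappa(K)$ from the smallest positive singular value, and their argument then needs the $\hat v_i$ to stay in the range of $K$. When they do, Theorem 3.3 holds with that definition too, since its proof applies (2.2) only to combinations of these vectors.

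We next turn to the convergence of $q_k$.

**Theorem 3.4** *Suppose that (3.2) holds and that $\theta\le1/8$, and define*

$$\epsilon=\tfrac32N_\mu\|L\|\Big(\sum_{i=1}^k\rho_i^2\Big)^{1/2}.\tag{3.13}$$

*There exist $\Delta A$ and $\Delta b$, depending on the run, with*

$$\|\Delta A\|\le\mu\|L\|+\epsilon,\qquad\|\Delta b\|=\mu\|d\|,\tag{3.14}$$

*and with the following property. If $R_j$ is the residual norm after $j$ steps of exact GMRES, started from zero, on $(A+\Delta A)s=b+\Delta b$, then*

$$\tfrac45\|q_j\|\le R_j\le\tfrac54\|q_j\|\qquad(j=1,\ldots,k).\tag{3.15}$$

**Proof.** Let $W=(\hat V_k^TM\hat V_k)^{-1}\hat V_k^TM$. Since $\hat V_kW$ is an orthogonal projector for (2.1), inequality (3.8) gives $\|Wx\|\le\frac54\|x\|_\mu$. By (2.2) and (3.6),

$$\|\hat E_kc\|_\mu\le\nu N_\mu\|L\|\Big(\sum_{i=1}^k\rho_i^2\Big)^{1/2}\|c\|.$$

As $\frac54\nu<\frac32$, the matrix $\hat\Delta=\hat E_kW$ satisfies

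$$\|\hat\Delta\|_\mu\le\epsilon,\qquad\hat\Delta\hat V_k=\hat E_k,\qquad(\hat A+\hat\Delta)\hat V_k=\hat V_{k+1}H.\tag{3.16}$$

Set $\Delta A=\mu ZL+J\hat\Delta M^{-1}J^T$ and $\Delta b=\mu Zd$. Because $J$ is an isometry and $JM^{-1}J^T$ is an orthogonal projector, (3.14) holds. From (2.3),

$$(A+\Delta A)J=J(\hat A+\hat\Delta),\qquad b+\Delta b=Jd=\beta_1J\hat v_1.\tag{3.17}$$

By (3.16) and (3.17), the columns of $J\hat V_j$ span the $j$-th Krylov subspace of the perturbed system. If $H_j$ is the leading $(j+1)\times j$ block of $H$, then

$$R_j=\min_y\|\hat V_{j+1}(H_jy-\beta_1e_1)\|_\mu,$$

and (3.15) follows from (3.8). When $\hat v_{j+1}=0$, the last entry of $H_jy-\beta_1e_1$ vanishes, and we apply (3.8) with $\ell=j$. □

The tolerances $\tau_{K,i}$ do not appear in $\epsilon$. Suppose, for instance, that $\mu=0$, that only the products with $K$ are inexact, and that $\theta\le1/8$. Then $\Delta A=0$, $\Delta b=0$ and $\|r_k\|\le\frac{25}{16}R_k$, however small $R_k$ may be. Errors in the metric thus cost a constant factor and no accuracy.

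The next result eliminates $y_k$ from the bound.

**Theorem 3.5** *Under the assumptions of Theorem 3.4, let $\lambda>0$ satisfy $\|\hat Ax\|_\mu\ge\lambda\|x\|_\mu$ for all $x$. Suppose that*

$$\epsilon_*=\epsilon+\chi\tau_*\|A\|\le\lambda/2.$$

*Then, with $\hat s_*=\hat A^{-1}d$,*

$$\|r_k\|\le\tfrac52\|q_k\|+2\epsilon_*\|\hat s_*\|_\mu\le\tfrac{25}8R_k+2\epsilon_*\|\hat s_*\|_\mu.\tag{3.18}$$

*Moreover, $\beta_{k+1}=0$ implies $q_k=0$.*

**Proof.** Since $\hat E_ky_k=\hat\Delta\hat s_k$, identity (3.12) gives

$$\|r_k\|\le\|\hat r_k\|_\mu+\epsilon_*\|\hat s_k\|_\mu.$$

Identity (3.11) gives $\hat A(\hat s_k-\hat s_*)=\hat r_k-\hat\Delta\hat s_k$, whence

$$\|\hat s_k\|_\mu\le\|\hat s_*\|_\mu+\lambda^{-1}\|\hat r_k\|_\mu+\tfrac12\|\hat s_k\|_\mu.$$

Combining the two inequalities yields $\|r_k\|\le2\|\hat r_k\|_\mu+2\epsilon_*\|\hat s_*\|_\mu$. Then (3.18) follows from Lemma 3.2 and (3.15).

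Finally, $\hat A+\hat\Delta$ is nonsingular, so $H$ has rank $k$ by (3.16). If its last row vanishes, its leading square block is nonsingular and $q_k=0$. □

GTT assume that no breakdown occurs. Under the present hypotheses, a breakdown can only occur with $q_k=0$.

By (2.3), one may take $\lambda=\sigma_{\min}(A)-\mu\|L\|$ whenever this is positive. If $A$ is nonsingular and $s_*=A^{-1}b$, then $\sigma_{\min}(A)\le|\gamma|$, $K^T\hat s_*=s_*$ and $\gamma\hat s_*=d-Ls_*$. Hence

$$\|\hat s_*\|_\mu\le\|s_*\|+\frac{\mu}{|\gamma|}\|d-Ls_*\|.\tag{3.19}$$

It remains to choose the shift. In the rest of this section, all tolerances are at most $\tau>0$, $1\le k\le k_{\max}$, and

$$\eta=\tau\sqrt{k_{\max}+1}.$$

**Corollary 3.6** *Suppose that the forward-error model holds, that $\eta\le1/50$ and that $\mu=10\eta\|K\|$. Then, whatever the rank and conditioning of $K$, the bounds (1.4) and (3.15) hold, with*

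$$\|\Delta A\|\le14\,\eta\,\|K\|\|L\|,\qquad\|\Delta b\|=10\,\eta\,\|K\|\|d\|.$$

**Proof.** Here $\chi=1$ and $\kappa_\mu\le1/(10\eta)$, so that $\theta\le\eta+(1+\tau)/10<1/8$. Thus $\nu\le1.07$ and $\nu(1+\theta)\le5/4$. Since $\rho_i\le2.02\tau$, (3.10) gives (1.4). Also $N_\mu\le1.02\|K\|$, whence $\epsilon\le3.1\eta\|K\|\|L\|$, and Theorem 3.4 applies. □

The standard analysis of full-space inexact GMRES produces a matrix perturbation of the same order, $\tau\sqrt k\|K\|\|L\|$. With the shift, a range-space method obtains this guarantee without storing a long basis, at the price of the perturbation $\Delta b$ and a constant factor.

Our second choice of shift does not depend on $\tau$ and serves both models. Let $A$ be nonsingular, $L\ne0$ and $0<\underline\sigma\le\sigma_{\min}(A)$. Define

$$\Lambda=|\gamma|+\|K\|\|L\|,\qquad\kappa_A=\frac{\Lambda}{\underline\sigma},\qquad\mu=\frac{\underline\sigma}{4\|L\|},\tag{3.20}$$

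and take

$$\chi=\begin{cases}1&\text{in the forward-error model,}\\ \min[\kappa(K),4\kappa_A]&\text{in the backward-error model.}\end{cases}\tag{3.21}$$

**Corollary 3.7** *With (3.20) and (3.21), suppose that $\chi\kappa_A\eta\le1/50$. Then (3.15) holds with $\|\Delta A\|\le\underline\sigma/3$, and*

$$\|r_k\|\le\tfrac{25}8R_k+\chi\eta\Lambda\Big(10\|s_*\|+\frac{2\|d\|}{\|L\|}\Big).\tag{3.22}$$

*If also $x^TAx\ge\underline\sigma\|x\|^2$ for all $x$, then $R_k\le\big(1-1/(4\kappa_A^2)\big)^{k/2}\|d\|_\mu$.*

**Proof.** Since $\underline\sigma\le|\gamma|$, we have $\kappa_A\ge1$ and

$$\kappa_\mu\le4\kappa_A,\qquad N_\mu\|L\|\le\Lambda,\qquad\|A\|\le\Lambda.\tag{3.23}$$

Thus (3.21) is admissible in (3.2). Moreover $\theta\le\chi\eta+4.08\kappa_A\eta<1/8$ and $\rho_i\le2.02\chi\tau$. Using $\tau\le\eta/\sqrt2$, we obtain

$$\epsilon\le\epsilon_*\le4\chi\eta\Lambda\le0.08\,\underline\sigma.\tag{3.24}$$

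Hence $\|\Delta A\|\le\underline\sigma/3$, and Theorem 3.5 applies with $\lambda=3\underline\sigma/4$. By (3.19), $\|\hat s_*\|_\mu\le\frac54\|s_*\|+\|d\|/(4\|L\|)$, which gives (3.22).

For the last claim we use the bound of Eisenstat, Elman and Schultz (1983): if $x^TBx\ge c\|x\|^2$ for all $x$, with $c>0$, then $k$ steps of GMRES on $B$ multiply the residual norm by at most $(1-c^2/\|B\|^2)^{k/2}$. For $B=A+\Delta A$ we may take $c=2\underline\sigma/3$, and $\|B\|\le4\Lambda/3$. □

In the symmetric case, $\hat A$ commutes with $M$. It is therefore self-adjoint for (2.1) whatever the shift, and a faster rate is available. The argument follows the analysis of the inexact Chebyshev iteration by Golub and Overton (1988).

**Corollary 3.8** *Suppose that $L=K$, $\gamma>0$, $\theta\le1/8$ and $\epsilon_*\le\gamma/2$. Then, with $\kappa(A)=1+\|K\|^2/\gamma$,*

$$\|r_k\|\le7\exp\Big(-\frac{2k\,(1-\sqrt{\epsilon/\gamma})}{\sqrt{\kappa(A)}}\Big)\|d\|_\mu+2\epsilon_*\|\hat s_*\|_\mu.\tag{3.25}$$

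**Proof.** Theorem 3.5 applies with $\lambda=\gamma$, so it is enough to bound $R_k$. Let

$$S=I-\frac{2KK^T}{\|K\|^2},\qquad F=-\frac{2\hat\Delta}{\|K\|^2},\qquad t=\frac{2\epsilon}{\|K\|^2}.$$

Then $S$ is self-adjoint for (2.1) with spectrum in $[-1,1]$, and $\|F\|_\mu\le t$.

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. The differences $D_j=T_j(S+F)-T_j(S)$ satisfy $D_0=0$, $D_1=F$ and $D_{j+1}=2SD_j-D_{j-1}+2FT_j(S+F)$. Therefore

$$T_j(S+F)=T_j(S)+U_{j-1}(S)F+2\sum_{l=1}^{j-1}U_{j-1-l}(S)\,F\,T_l(S+F).$$

We have $\|T_j(S)\|_\mu\le T_j(1)$ and $\|U_j(S)\|_\mu\le U_j(1)$, and the same identity holds with the scalars $1$ and $t$ in place of $S$ and $F$. Induction then gives $\|T_j(S+F)\|_\mu\le T_j(1+t)$.

Now use (3.17) with the residual polynomial $T_k(1-2(z-\gamma)/\|K\|^2)/T_k(1+2\gamma/\|K\|^2)$. Set $\xi=\sqrt\gamma/\|K\|$ and $\xi'=\sqrt\epsilon/\|K\|$. Since $T_k(1+2\xi^2)=\cosh(2k\operatorname{arsinh}\xi)$,

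$$R_k\le\frac{T_k(1+2\xi'^2)}{T_k(1+2\xi^2)}\|d\|_\mu\le2e^{-2k(\operatorname{arsinh}\xi-\operatorname{arsinh}\xi')}\|d\|_\mu.$$

The conclusion follows from (3.18) and

$$\operatorname{arsinh}\xi-\operatorname{arsinh}\xi'\ge\frac{\xi-\xi'}{\sqrt{1+\xi^2}}=\frac{1-\sqrt{\epsilon/\gamma}}{\sqrt{\kappa(A)}}.\qquad\square$$

For forward errors and the shift of Corollary 3.6, the hypotheses on $\theta$ and $\epsilon_*$ hold as soon as $\eta\kappa(A)\le1/50$.

The limiting accuracy in (3.22) still contains $\chi$ and $\sqrt{k_{\max}+1}$. Both can be removed by restarting, which is the classical iterative refinement (see van den Eshof, Sleijpen and van Gijzen, 2005, for nested inexact Krylov methods). Let $b$ be any given vector and $s^{(0)}=0$. Cycle $j$ has three steps.

1. Compute $t\approx b-As^{(j)}$ using two inexact products.
2. Apply Algorithm 2.1, bordered as in (2.4), to $Ac=t$ until $\|q_k\|\le\|t\|/20$. If $t=0$, take $c=0$.
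3. Set $s^{(j+1)}=s^{(j)}+c$.

Only a fixed number of long vectors is stored.

**Corollary 3.9** *With (3.20) and (3.21), suppose that $\chi\kappa_A\eta\le1/200$. Suppose also that each cycle ends within $k_{\max}$ iterations, which is automatic if $k_{\max}\ge m+1$. Then, in either error model,*

$$\|As^{(j)}-b\|\le2^{-j}\|b\|+6\tau\|K\|\|L\|\|s_*\|.\tag{3.26}$$

**Proof.** In this proof, $\|\cdot\|_\mu$ is the norm associated with $\bar K$. For $x=(\hat x,\xi)\in\mathbb R^{m+1}$, we have $\|K^T\hat x\|\le\|\bar K^Tx\|+\mu|\xi|$, and hence

$$\|K^T\hat x\|^2+\mu^2\|\hat x\|^2\le2\|x\|_\mu^2.$$

The bordered problem therefore satisfies (3.2) with $\sqrt2\chi$ in place of $\chi$. It also satisfies (3.23), because $\|\bar K\|\le\|K\|+\mu$.

The argument leading to (3.24) now gives $\theta<1/8$ and $\epsilon_*\le\sqrt2\,\underline\sigma/50$, and we may again take $\lambda=3\underline\sigma/4$. Lemma 3.1 and Theorem 3.5 justify the claim on the length of a cycle. Since $\|\hat s_*\|_\mu\le\|\bar d\|_\mu/\lambda=\sqrt2\|t\|/\lambda$, inequality (3.18) yields

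$$\|Ac-t\|\le\big(\tfrac18+\tfrac8{75}\big)\|t\|\le\tfrac14\|t\|.$$

Write $r^{(j)}=As^{(j)}-b$ and $\zeta=(2\tau+\tau^2)\|K\|\|L\|$. In both models $\|t+r^{(j)}\|\le\zeta\|s^{(j)}\|$. Also $\|s^{(j)}\|\le\|s_*\|+\|r^{(j)}\|/\underline\sigma$ and $5\zeta\le\underline\sigma$. Therefore

$$\|r^{(j+1)}\|\le\tfrac14\|r^{(j)}\|+\tfrac54\zeta\|s^{(j)}\|\le\tfrac12\|r^{(j)}\|+\tfrac54\zeta\|s_*\|.$$

Summing this recurrence proves (3.26). □

## 4 Analytical illustrations

The following examples can be checked by hand. Zero columns of $K$ and $L$ are omitted, and any product not declared inexact is exact.

**Example 4.1 (failure of (1.3) without a shift).** Let $\mu=0$, $\gamma=1$ and $K=L=\operatorname{diag}(1,\sigma)$ with $0<\sigma<1/12$. Take $d=(\sigma,1)^T$, so that $b=(\sigma,\sigma)^T$ and $\kappa(A)\le2$. Let the first product with $K$, whose exact value is $Kb=(\sigma,\sigma^2)^T$, return

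$$\hat z=(\sigma,-(1-t)\sigma^2)^T,\qquad0<t\le1.$$

The error has norm at most $2\sigma^2\le2\sigma\|Kb\|$. The forward-error model thus holds with $\tau=2\sigma=2/\kappa(K)<1/6$.

We find $\beta_1=\sigma\sqrt t$ and $H_{1,1}=1+\hat z^TKb/\beta_1^2\ge1$. No breakdown occurs, since $Kb$ is not parallel to $d$. The least-squares property gives $\|q_1\|\le\beta_1$ and $\|Hy_1\|\le\beta_1$, so that $|y_1|\le\beta_1$. On the other hand, $s_1$ is a multiple of $b$, whence

$$\|r_1\|\ge\min_\alpha\|b-\alpha Ab\|=\frac{\sigma(1-\sigma^2)}{\sqrt{4+(1+\sigma^2)^2}}\ge0.3\,\sigma.$$

As $t\to0$, the right-hand side of (1.3) tends to zero while $\|r_1\|$ does not. No change of constants can repair the bound, and the method may report convergence when it has not converged.

The faulty step in GTT is their inequality (3.23), which bounds $|\hat v_i^Tg_i|$ by a multiple of $\tau\|K^T\hat v_i\|^2$. The forward-error model only gives $\tau\|\hat v_i\|\|Kp_i\|$.

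**Example 4.2 (the factor on $\|q_k\|$).** Let $\mu=0$, $\gamma=1$, $m=k+2$ and $K=\operatorname{diag}(1,\ldots,1,1/\kappa)$ with $\kappa\ge1$. Put $t=\tau\kappa<1$ and

$$\hat v_i=e_i+(-1)^it\kappa\,e_m\qquad(i=1,\ldots,k+1).$$

Take $d=\hat v_1$, $Le_i=\hat v_{i+1}$ for $i\le k$, and $Le_{k+1}=Le_m=0$. Then $p_i=e_i+(-1)^ite_m$ and $Kp_i=e_i+(-1)^i\tau e_m$, so returning $\hat z_i=e_i$ is admissible in both models.

The algorithm generates precisely these $\hat v_i$, with $\beta_1=1$. The matrix $H$ has ones on its diagonal and subdiagonal and zeros elsewhere. Hence $[q_k]_i=(-1)^i/(k+1)$, and (3.12) gives $r_k=\sum_i[q_k]_ie_i+te_m$. Since $\delta_i=t$,

$$\|r_k\|=\sqrt{1+(k+1)\tau^2\kappa^2}\;\|q_k\|=\sqrt{1+\theta^2}\;\|q_k\|.$$

Here $\rho_i=\tau_*=0$, so (3.10) overestimates $\|r_k\|$ by a factor of at most $\sqrt2\,\nu$.

**Example 4.3 (the term in $\|y_k\|_1$).** Let $K=I_k$, $\gamma=1$ and $d=e_1$. Set $Le_i=e_{i+1}+(-1)^{i+1}\tau e_1$ for $i<k$, and $Le_k=0$, so that $\|L\|\le1+\tau\sqrt k$. Let the products with $L$ omit the component along $e_1$, which is admissible in both models.

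For any $\mu$, the algorithm ends with $q_k=0$ and $s_k=(1,-1,1,\ldots)^T$. Then $\|r_k\|=\tau(k-1)$, while $\|y_k\|_1=k\sqrt{1+\mu^2}$. Thus $\|y_k\|_1$ cannot be replaced by a constant multiple of $\|y_k\|$ in (1.4). Full-space GMRES returns the same vector on this example.

**Example 4.4 (the factor $\chi$ in the backward-error model).** Fix $\sigma_0\in[0,1]$ and $\gamma\in(0,1]$, and put $\sigma=\max[\sigma_0,\gamma]$. Take

$$K=\operatorname{diag}(1,\sigma,\sigma_0),\qquad L=\operatorname{diag}(1,1,0),\qquad d=e_2.$$

Then $\kappa(K)=1/\sigma_0$ and $\sigma_{\min}(A)=\gamma$ can be prescribed independently. With $\underline\sigma=\gamma$, definition (3.21) gives $1/\sigma\le\chi\le8/\sigma$.

Consider any method that computes some $\hat s$ and returns one inexact product $s=K^T\hat s+f_*$. The error $f_*=\pm\tau\|\hat s\|e_1$ is admissible, and we give it the sign of $[\hat s]_1$. The residual $r=As-b$ then satisfies

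$$|[r]_1|\ge\tau\|\hat s\|,\qquad|[r]_2|\ge\sigma-2\sigma^2\|\hat s\|.$$

Eliminating $\|\hat s\|$ and using $\|b\|=\sigma$, we obtain

$$\|r\|\ge\frac{\sigma\tau}{\tau+2\sigma^2}\ge\min\Big[\frac{\|b\|}3,\frac{\tau\chi}{24}\Big].$$

Under the hypothesis of Corollary 3.7, $\tau\le\sigma^2$, and so $\|r\|\ge\tau\chi/24$. The last term of (3.22) is at most $24\chi\eta$ on this example. Its dependence on $\tau$ and $\chi$ is therefore optimal for such methods. The restarted method escapes this bound because later cycles correct the error in the final product of earlier ones.

## 5 Conclusions and perspectives

Storing each inexact product makes the errors in the range-space inner product much less harmful than general inner-product errors. This gives the exact order of the factor relating true and recurred residuals in the original method, for $K$ of full row rank and $\tau\kappa(K)<1/6$. It also shows what must be controlled, namely the size of $\tau\kappa_\mu\sqrt k$, and a shift of the metric controls this quantity for any $K$.

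For forward errors with $\tau\sqrt k$ small, the shifted method behaves like exact GMRES on a nearby system. For backward errors, a method that ends with a single product with $K^T$ must pay a conditioning factor in the worst case. Examples 4.1 and 4.4 thus support the preference of GTT for the forward-error model, provided the metric is shifted.

The analysis has limits. It ignores rounding errors outside the products and does not cover short recurrences. The convergence results require $\tau\sqrt k$, and not merely $\tau$, to be small. We have not tested the method numerically. Since Theorems 3.3 to 3.5 allow tolerances that vary between products and iterations, a natural next step is to design a relaxation strategy for the shifted method and evaluate it on assimilation problems.

## References

Y. Bu and J. Chung. Inexact generalized Golub-Kahan methods for large-scale Bayesian inverse problems. arXiv:2411.14409, 2024.

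S. C. Eisenstat, H. C. Elman, and M. H. Schultz. Variational iterative methods for nonsymmetric systems of linear equations. *SIAM J. Numer. Anal.*, **20**, 345–357, 1983.

R. W. Freund and N. M. Nachtigal. QMR: a quasi-minimal residual method for non-Hermitian linear systems. *Numer. Math.*, **60**, 315–339, 1991.

T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa. Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices. *SIAM J. Sci. Comput.*, **42**, A477–A503, 2020.

S. Gazzola and M. Sabaté Landman. Regularization by inexact Krylov methods with applications to blind deblurring. arXiv:2105.07378, 2021.

L. Giraud, S. Gratton, and J. Langou. Convergence in backward error of relaxed GMRES. *SIAM J. Sci. Comput.*, **29**, 710–728, 2007.

G. H. Golub and M. L. Overton. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. *Numer. Math.*, **53**, 571–593, 1988.

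S. Gratton, E. Simon, D. Titley-Peloquin, and Ph. L. Toint. Exploiting variable precision in GMRES. arXiv:1907.10550, 2019.

S. Gratton, Ph. L. Toint, and J. Tshimanga Ilunga. Inexact range-space Krylov solvers for linear systems arising from inverse problems. Report 09/20, FUNDP-University of Namur, 2009. Journal version: Range-space variants and inexact matrix-vector products in Krylov solvers for linear systems arising from inverse problems, *SIAM J. Matrix Anal. Appl.*, **32**, 969–986, 2011.

S. Gratton and J. Tshimanga. An observation-space formulation of variational assimilation using a restricted preconditioned conjugate-gradient algorithm. *Q. J. R. Meteorol. Soc.*, **135**, 1573–1585, 2009.

A. Imakura and Y. Yamamoto. Efficient implementations of the modified Gram-Schmidt orthogonalization with a non-standard inner product. arXiv:1703.10440, 2017.

C.-P. Lin, H. Xie, R. Grimes, and Z. Bai. On the shift-invert Lanczos method for the buckling eigenvalue problem. arXiv:1910.08652, 2019.

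V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM J. Sci. Comput.*, **25**, 454–477, 2003.

G. W. Stewart. On the semidefinite B-Arnoldi method. *SIAM J. Matrix Anal. Appl.*, **31**, 1458–1468, 2009.

J. van den Eshof and G. L. G. Sleijpen. Inexact Krylov subspace methods for linear systems. *SIAM J. Matrix Anal. Appl.*, **26**, 125–153, 2004.

J. van den Eshof, G. L. G. Sleijpen, and M. B. van Gijzen. Relaxation strategies for nested Krylov methods. *J. Comput. Appl. Math.*, **177**, 347–365, 2005.

J. H. Wilkinson. *The Algebraic Eigenvalue Problem*. Clarendon Press, Oxford, 1965.
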